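# Asymptotic Regression in Dimension $n^\alpha$, $\alpha<1$: Normality in Total Variation for Smooth, Light-Tailed Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Asymptotic regression treats a statistic as if it were Gaussian, with the true mean and with a covariance fixed at an initial guess. We show that the data can be randomized so that this becomes true, up to a vanishing error in total variation, when there are $d\le n^\alpha$ parameters and $\alpha<1$.

We consider nondegenerate estimating equations with light tails, dimension-free smoothness of order $s>1/(1-\alpha)$, and an initial guess within $n^{-(1-\alpha)/2}$ of the root. We construct an estimator whose entire studentized error vector is standard normal up to $O(n^{-c})$ in total variation. To first order, its covariance is the usual sandwich matrix. No parametric model is assumed.

In a parametric model with the same regularity, the local sampling experiment can simulate its Gaussian approximation at a cost of $o(n)$ observations. For index models, which include regular exponential families, logistic regression and finite normal mixtures, we also prove the converse. The condition on $s$ is sharp for the existence of the estimator.

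## 1. Asymptotic Regression in Growing Dimension

### 1.1 Background

When the dimension $d$ is fixed, a regular estimation problem becomes Gaussian in two senses. It has an efficient estimator with a normal limit, and the experiment itself is locally equivalent to a normal shift. See Le Cam and Yang [15].

When $d$ grows, the general theory stops near $d=\sqrt n$. A second-order term has size $d/n$, which is negligible against $n^{-1/2}$ only if $d^2\ll n$. Up to logarithms, this condition appears in the work of Portnoy [22] on exponential families, He and Shao [10] on M-estimators, Katsevich [12] on posterior distributions, and Carter [5] on multinomial experiments. It corresponds to smoothness above $1/2$ in Nussbaum's [21] equivalence theorem, which fails without that assumption. See Brown and Zhang [4] and Ray and Schmidt-Hieber [23].

Larger dimensions have been reached by asking for less than the joint law. For one linear contrast, Chang, Kuchibhotla and Rinaldo [6] and Lin et al. [16] reach about $d=n^{2/3}$ by bias correction. For one smooth scalar functional, Koltchinskii and Zhilova [14] and Koltchinskii and Li [13] reach every $d=n^\alpha$, $\alpha<1$, when the smoothness exceeds $1/(1-\alpha)$. Such thresholds go back to Ibragimov, Nemirovski and Khasminskii [11]. For sample means and rectangular events, the dimension can be far larger; see Chernozhukov et al. [8]. None of these results controls arbitrary events concerning a $d$-dimensional nonlinear estimator.

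Another line of work changes one noise law into another by randomization. Brennan, Bresler and Huleihel [3] and Lou, Bresler and Pananjady [17] do this for specified source families. The sampler of Chen et al. [7] can turn observations from an unknown light-tailed law into a Gaussian observation of their mean, but its bound loses a factor of order $d$ in sample size.

### 1.2 Introduction

The asymptotic regression (AR) principle of [1] replaces a process that satisfies $\sqrt n(X_n-M_\theta)\Rightarrow A_\theta$ by the Gaussian model $M_\theta+n^{-1/2}A_\theta$. It then freezes the covariance at a guess $\gamma$ and estimates $\theta$ by regression. Theorems 2.3 and 2.4 of [1] give normality and efficiency in fixed dimension. The replacement itself is offered there as a heuristic, supported by Nussbaum's theorem.

We ask whether the replacement can be carried out on the data. Under the conditions of section 2, it can be for every $\alpha<1$, provided that we randomize and give up a vanishing fraction of the sample. To our knowledge, these are the first such results for general nonlinear problems with $d^2\gg n$.

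A preliminary step converts a sample into a Gaussian observation of its mean. The main step treats nonlinear functions of means. Removing bias is not enough, because the remaining noise is non-Gaussian and its law depends on unknown quantities. We show that a conditionally centered error can be absorbed, to leading order, by a change of variables that preserves Gaussian measure. Alternating centering with absorption removes the error to any order. The converse uses a different device, in which Gaussian information is borrowed to generate each observation and nearly all of it is returned.

Section 2 states the results and gives applications. Section 3 contains the technical tools and all proofs.

### 1.3 Notation

We write $|\cdot|$ for Euclidean length and $\|\cdot\|_p$ for the $L^p$ norm. The norm $\|\cdot\|$ of a matrix or multilinear map is its supremum over unit arguments. A vector-valued $l$-linear map is identified with a real $(l+1)$-linear form. A *contraction* of a form is the vector obtained by filling all of its arguments but one.

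A polynomial map has *size* at most $C$ if its degree and its supremum on the unit ball are at most $C$. By interpolation and polarization, the symmetric multilinear maps of its homogeneous parts then have norms bounded in terms of $C$ alone.

Total variation distance is denoted by $\mathrm{TV}$. A sequence is *negligible* if it is $O(n^{-A})$ for every $A$. The constants $C_0,C_1,\dots$ in the hypotheses do not depend on $n$ or $d$. Neither do the constants $c,C>0$, which may change from line to line.

## 2. Properties of the Estimators

Throughout, $0<\alpha<1$, $s>1$, $d\le n^\alpha$, and $r_n=n^{-(1-\alpha)/2}$.

### 2.1 General Estimating Equations

Let $X_1,\dots,X_n$ be i.i.d. with an unknown law, and let $\theta\in\mathbb R^d$ solve $E\psi(X,\theta)=0$, where $\psi$ is a known $\mathbb R^d$-valued function. The stationarity condition for the AR density objective of [1] has this form.

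Fix an initial guess $\gamma$. For integers $0\le l<s$, let $\psi_l(x)$ be a known $l$-linear map with values in $\mathbb R^d$. Ordinarily it is the Taylor coefficient $\nabla^l\psi(x,\gamma)/l!$. Put
$$J=E\psi_1(X),\qquad \Sigma=E\psi_0(X)\psi_0(X)^T,\qquad \Omega_\gamma=J^{-1}\Sigma J^{-T}.$$

**Theorem 2.1.** *Suppose that $s>1/(1-\alpha)$, that $|\theta-\gamma|\le r_n$, and that the following conditions hold.*

1. *With $v=\theta-\gamma$, we have $\big|\sum_{l<s}E\psi_l(X)[v,\dots,v]\big|\le C_0|v|^s$.*
2. *Every contraction $H$ of every $\psi_l(X)$ with unit vectors satisfies $\|EHH^T\|\le C_0$ and $\big\||H|\big\|_p\le C_p\sqrt d$ for all integers $p\ge1$.*
3. *$\|J^{-1}\|\le C_0$ and $\|\Sigma^{-1}\|\le C_0$.*

*Then there are a randomized estimator $\hat\theta$ and a positive definite matrix $\hat\Omega$, computed from the data, $\gamma$, $\alpha$, $s$ and the $\psi_l$, such that*
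$$\mathrm{TV}\Big(\mathcal L\big(\hat\Omega,\ \sqrt n\,\hat\Omega^{-1/2}(\hat\theta-\theta)\big),\ \mathcal L(\hat\Omega)\otimes N(0,I_d)\Big)\le Cn^{-c},\tag{2.1}$$
$$\Pr\big(\|\hat\Omega-\Omega_\gamma\|>Cn^{-c}\big)\le Cn^{-c}.$$

Condition (1) is a Taylor bound for the population equation only. Condition (2) holds whenever the scalars $\langle v_0,\psi_l(X)[v_1,\dots,v_l]\rangle$ have bounded moments of each order, uniformly over unit vectors.

The bound (2.1) covers all Borel sets, including sets chosen with the help of $\hat\Omega$. Wald ellipsoids and simultaneous intervals for any family of contrasts therefore have their Gaussian coverage up to $O(n^{-c})$. Any procedure for a normal mean with known covariance keeps its risk, to the same accuracy, for every loss in $[0,1]$.

As in the AR recursion, the guess may come from a first stage.

**Corollary 2.2.** *Let $s>1/(1-\alpha)$, and let conditions (1)–(3) hold at every $\gamma$ within a fixed distance of $\theta$. Suppose that $\gamma\mapsto\Omega_\gamma$ is continuous at $\theta$ in operator norm, uniformly in $n$. Suppose also that some estimator based on $m$ observations has error $O_P(\sqrt{d/m})$ whenever $n^{(1+\alpha)/2}\le m\le n$. Then, with no guess supplied, there are $\hat\theta$ and $\hat\Omega$ for which the left side of (2.1) tends to zero and $\|\hat\Omega-\Omega_\theta\|\to0$ in probability.*

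### 2.2 Parametric Models

Now let the observations follow a known parametric family with nonsingular Fisher information $I_\gamma$ at $\gamma$. Use the local parameter $u=I_\gamma^{1/2}(\theta-\gamma)$, and write $P_u$ for the law of one observation. Assume that $L_u=dP_u/dP_0$ exists for $|u|\le1/C_0$. In the following conditions, norms are taken under $P_0$.

**(P1)** There is a polynomial map $Q:\mathbb R^d\to L^2(P_0)$ of size at most $C_0$ with $\|L_u-Q(u)\|_2\le C_0|u|^s$ for $|u|\le1/C_0$. Its linear part is $\langle u,\phi\rangle$, where $E_0\phi\phi^T=I$.

**(P2)** The score $\phi$ satisfies $\|\langle v,\phi\rangle\|_p\le C_p$ for all unit vectors $v$ and all $p$.

The $L^2(P_0)$ distance between likelihood ratios is the reproducing kernel distance between distribution functions used in section 2.3 of [1]. Thus (P1) asks for smoothness of the AR mean function.

We compare two experiments on the ball $|u|\le r_n$:
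$$\mathcal E_n=\{P_u^{\,n}\},\qquad \mathcal G_m=\{N(u,I/m)\}.$$
In the original coordinates, $\mathcal G_m$ is $N(\theta,I_\gamma^{-1}/m)$, which has the true mean and a frozen covariance. Le Cam's deficiency $\delta(\mathcal E,\mathcal F)$ is the infimum, over Markov kernels, of the worst-case total variation error in simulating $\mathcal F$ from $\mathcal E$.

**Theorem 2.3.** *If (P1) and (P2) hold with $s>1/(1-\alpha)$, then for some $c>0$,*
$$\delta\big(\mathcal E_n,\ \mathcal G_{(1-n^{-c})n}\big)\le Cn^{-c}.$$

For the converse, we assume that each observation depends on the parameter through a bounded number of indices. We call this an *index model*.

**(P3)** One may take $Q(u)(x)=g\big(x,A(x)\beta(u)\big)$ in (P1), where:

- $\beta:\mathbb R^d\to\mathbb R^{d'}$ is a polynomial map of size at most $C_0$, with $\beta(0)=0$ and $d'\le C_0d$;
- $A(x)$ is a $k\times d'$ matrix with $k\le C_0$;
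- $g(x,\cdot)$ is a polynomial of degree at most $C_0$, with $g(x,0)=1$;
- the coefficients of $g$, and $|Av|$ for unit $v$, have $L^p$ norms at most $C_p$ for all $p$.

**Theorem 2.4.** *If (P1)–(P3) hold with $s>1/(1-\alpha)$, then for some $c>0$,*
$$\delta\big(\mathcal G_{(1+n^{-c})n},\ \mathcal E_n\big)\le Cn^{-c}.$$

For such a model, take any loss in $[0,1]$ and any subset of the ball. The minimax risk from $n$ observations lies, up to $O(n^{-c})$, between the Gaussian minimax risks at sample sizes $(1\pm n^{-c})n$. The same is true of Bayes risks. This extends the decision-theoretic content of local asymptotic normality to every $\alpha<1$.

### 2.3 The Smoothness Threshold

The smoothness needed for the joint law is the same as that needed for one scalar functional in [14]. It cannot be reduced.

**Theorem 2.5.** *Let $d=\lfloor n^\alpha\rfloor$ and $1<s\le1/(1-\alpha)$. There are models satisfying (P1)–(P3), in which $u\mapsto L_u\in L^2(P_0)$ has bounded Hölder norm of order $s$ on the unit ball, such that*
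$$\liminf_n\delta(\mathcal E_n,\mathcal G_{n/2})>0.$$
*The conclusions of Theorems 2.1 and 2.3 therefore fail for these $s$.*

### 2.4 Application to Regression without a Model

Let $X=(W,Y)$ and $\psi(X,\vartheta)=W\{Y-\lambda(\langle W,\vartheta\rangle)\}$, where $\lambda$ is the identity or the logistic function. The design law is unknown, and the regression function need not have the fitted form. Assume that:

- $Y$ and all unit projections of $W$ have bounded moments of each order;
- $|\theta|\le C_0$;
- $EWW^T$ and $E\psi(X,\theta)\psi(X,\theta)^T$ are bounded below by $I/C_0$.

All derivatives of $\lambda$ are bounded. Hölder's inequality gives conditions (1) and (2) for every integer $s$, and shows that $J$ and $\Sigma$ are Lipschitz in $\gamma$ on bounded sets. On such sets, $E[\langle v,W\rangle^2;\,|\langle W,\gamma\rangle|>T]\le C/T$ for unit $v$, so $-J\succeq cI$. Thus (3) holds near $\theta$.

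For a strongly convex objective on a bounded convex set, $m$ steps of projected stochastic gradient descent have mean squared error $O(M^2/m)$, where $M^2\geq1$ bounds the second moment of the gradients [19]. Here $M^2=O(d)$, which supplies the first stage. Hence Corollary 2.2 applies for every $\alpha<1$.

### 2.5 Application to Exponential Families and Deconvolution

Call a random vector $W$ subexponential if $Ee^{|\langle v,W\rangle|/C_0}\le2$ for all unit $v$.

**Example (Exponential Family).** Let $L_u=\exp(\langle u,\phi\rangle-\Lambda(u))$, with $\phi$ centered, isotropic and subexponential. Take $A=(\phi^T,-1)$ and $\beta(u)=(u,\Lambda_s(u))$, where $\Lambda_s$ is the Taylor polynomial of $\Lambda$ of degree $\lceil s\rceil$.

**Example (Logistic Regression).** Let the model be correct, let the design have a known isotropic subexponential law, and let $|\gamma|\le C_0$. The index is $\langle W,\theta-\gamma\rangle$.

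**Example (Deconvolution).** A signal takes unknown vector values $\theta_1,\dots,\theta_k$ with known probabilities and is observed in standard normal noise. Assume that $k$, the $|\gamma_j|$ and $\|I_\gamma^{-1}\|$ are bounded. With $\Delta_j=\theta_j-\gamma_j$,
$$L_u(x)=\sum_j\pi_j(x)\exp\big(\langle\Delta_j,x-\gamma_j\rangle-\tfrac12|\Delta_j|^2\big),$$
where $\pi_j(x)\in[0,1]$ are the posterior weights under $\gamma$. Take $\beta=(\Delta_j,|\Delta_j|^2)_{j\le k}$.

In each case the indices $t$ have exponential tails of scale $O(|u|)$, and each $t$-derivative of the likelihood ratio is bounded by $Ce^{|t|}$. Taylor's theorem gives (P1)–(P3) for every $s$. Theorems 2.3 and 2.4 then hold for every $\alpha<1$.

### 2.6 Observations

The estimator uses a bounded number of batches and matrix operations. That number depends on $\alpha$ and $s$ and may be very large, so we make no claim about practical sample sizes. The theorems concern this corrected estimator, not the ordinary AR or maximum likelihood estimator.

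The dimension-free hypotheses exclude some sieves, such as log-splines. We do not treat $d$ proportional to $n$, and we do not know whether (P3) can be removed from Theorem 2.4.

## 3. Technical Details

### 3.1 Linear Functionals

We use two standard facts. First, $\mathrm{TV}(N(\mu,S),N(\mu',S))\le|S^{-1/2}(\mu-\mu')|$. Second is the matrix Bernstein inequality of Tropp [24]. If $H_i$ are i.i.d. $d\times d$ matrices with $\|H\|\le L$ and $\|EHH^T\|,\|EH^TH\|\le v$, then
$$\Pr\Big(\Big\|\sum_{i\le m}(H_i-EH)\Big\|\ge t\Big)\le2d\exp\Big(-\frac{t^2}{2mv+2Lt}\Big).\tag{3.1}$$

The following lemma is the preliminary step. Its proof combines Poisson randomization (compare [7]), the covariance correction of Das, Nagaraj and Raj [9], and a nearly positive signed kernel (compare [17]).

**Lemma 3.1.** *Let $H_1,\dots,H_m$ be i.i.d. in $\mathbb R^d$ with $EHH^T\preceq I$. Let $B\ge1$ and $0<\epsilon\le1/2$. There is a randomized statistic, computed from the data, $B$ and $\epsilon$, whose total variation distance from $N\big(EH,(1-\epsilon)^{-5}I/m\big)$ is at most*
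$$C(m+d)\exp\Big(-\frac{\epsilon^3m}{8B^2}\Big)+\sqrt{m\Pr(|H|>B)}.$$

### 3.2 Nonlinear Functionals

Fix finitely many multilinear forms on $\mathbb R^D$, each of norm at most $C_0$. They are unknown to the statistician. A *standard vector* has the law $N(0,I_D/D)$, so its length is about one. An *oracle* returns any requested contraction of any of the forms, plus a fresh standard vector.

A *monomial* is either a vector variable or a contraction of one of the forms with monomials as its arguments. It is thus a tree. The contraction of a linear form has no arguments and is a constant vector.

An *expression* is a finite linear combination of monomials, with coefficients that are polynomials in a scalar $\kappa$. Some of its variables may be averaged out as independent standard vectors; the others are *free*. A *scalar expression* is defined in the same way from inner products of two monomials. Expressions are formal objects, which do not depend on $D$ or on the values of the forms.

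The next theorem is a delta method that holds in total variation to any order. The use of flows in its proof is in the spirit of Moser [18].

**Theorem 3.2.** *Let $\mathcal P$ be an expression without free variables, and let $M\ge1$ be an integer. There is a randomized procedure, whose number of oracle calls depends only on $\mathcal P$ and $M$, with output $Z$ satisfying*
$$\mathrm{TV}\big(\mathcal L(Z),N(\kappa\mathcal P,I_D/D)\big)\le C(D\kappa^M+e^{-D})\tag{3.2}$$
*for all $D\ge1$ and $0<\kappa<1$. Except with probability $Ce^{-D}$, every vector submitted to the oracle has length at most $C$. Here $C$ depends only on $\mathcal P$, $M$ and $C_0$.*

### 3.3 Proofs

In proving the results of section 2 we may assume that $n$ is large.

**Proof of Theorem 2.1.** Choose $a>0$ with $s(1-\alpha-3a)>1$ and $11a<1-\alpha$. Put
$$m=\lceil n^{1-a}\rceil,\qquad D=\lceil n^{\alpha+a}\rceil,\qquad r=n^a\sqrt{D/n},\qquad\kappa=\sqrt r.\tag{3.3}$$
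Then $r_n\le r\le Cn^{-4a}$ and $\sqrt n\,r^s\le Cn^{-c}$.

*Step 1: freezing the matrices.* Let $\hat J$ and $\hat\Sigma$ be the averages of $\psi_1(X_i)$ and $\psi_0(X_i)\psi_0(X_i)^T$ over a first batch of $m$ observations. By (2), the Frobenius norm of either summand has $L^p$ norm $O(d)$ for each $p$. Truncating at operator norm $D$ therefore changes the averages with negligible probability, and changes their means negligibly.

The truncated matrices satisfy (3.1) with $L=D$ and $v=CD$. Since $mr^2/D\ge n^a$, we obtain
$$\|\hat J-J\|\le r,\qquad\|\hat\Sigma-\Sigma\|\le r,$$
except with negligible probability. Condition on a first batch for which this holds. (If either matrix is singular, the procedure returns $(\gamma,I)$.)

*Step 2: writing the parameter as an expression.* Let $G_l=E\psi_l(X)$, and define
$$T_0=-\hat J^{-1}G_0/r,\qquad T_1=(I-\hat J^{-1}J)/r,\qquad T_l=-r^{l-2}\hat J^{-1}G_l\quad(2\le l<s).$$
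By (1), the vector $x=(\theta-\gamma)/r$ satisfies
$$x=T_0+r\sum_{1\le l<s}T_l[x,\dots,x]+O(r^{s-1}).$$
The $T_l$ with $l\ge1$ have bounded norms by (2), (3) and Step 1. Since $|x|\le1$, so does $T_0$.

Iterate $x_0=T_0$ and $x_{i+1}=T_0+r\sum_{l\ge1}T_l[x_i,\dots,x_i]$. Then $|x_{i+1}-x|\le Cr|x_i-x|+Cr^{s-1}$. After $\lceil s\rceil$ steps the error is $O(r^{s-1})$, and the iterate has the form $T_0+r\mathcal P$. Since $r=\kappa^2$, $\mathcal P$ is an expression, and it depends only on $s$. Thus
$$\theta=\gamma-\hat J^{-1}G_0+r^2\mathcal P+O(r^s).\tag{3.4}$$
We extend the forms to $\mathbb R^D$ by projecting onto the first $d$ coordinates.

*Step 3: simulating the oracle.* A contraction of any $T_l$ with bounded vectors equals $r^{-1}EH$, where $H$ is a computable function of one observation. By (2), $\|EHH^T\|\le C$ and $\big\||H|\big\|_p=O(\sqrt d)$ for each $p$.

Apply Lemma 3.1 to $n^{-a/4}H$ on a fresh batch of size $m$, with $\epsilon=1/2$ and $B=\sqrt D$. With negligible error, this gives a Gaussian observation of $EH$ with covariance $32n^{a/2}I/m\preceq(r^2/D)I$. Add noise to reach equality, divide by $r$, and fill the last $D-d$ coordinates with $N(0,1/D)$ noise. The result simulates one oracle call.

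Choose $M$ with $D\kappa^M\le1/n$, and run the procedure of Theorem 3.2. Couple the simulated and ideal calls one at a time, stopping if a query exceeds the bound in that theorem. This shows that the first $d$ coordinates $Z$ of the output are within $C/n$ of $N(\kappa\mathcal P,I_d/D)$.

*Step 4: the linear term.* There remain $n-O(m)$ observations. Apply Lemma 3.1 to
$$H=(1+n^{-a})^{-1/2}\hat\Sigma^{-1/2}\psi_0(X),$$
with $\epsilon=n^{-a}$ and $B=\sqrt D$. By Step 1, $EHH^T\preceq I$. The error is negligible because $1-\alpha-4a>0$. After rescaling we have a vector $Y$, independent of $Z$, whose law is negligibly far from $N(G_0,\lambda\hat\Sigma/n)$. Here $\lambda=1+O(n^{-a})$ is known. Set
$$\hat\theta=\gamma-\hat J^{-1}Y+r^{3/2}Z,\qquad\hat\Omega=\lambda\hat J^{-1}\hat\Sigma\hat J^{-T}+rn^{2a}I.$$
By (3.4), the conditional law of $\hat\theta$ is within $C/n$ of $N(\theta+O(r^s),\hat\Omega/n)$. Moreover $\|\hat\Omega-\Omega_\gamma\|\le Cn^{-a}$ and $\hat\Omega\succeq cI$. Removing the shift costs at most $C\sqrt n\,r^s$. Since $\hat\Omega$ depends only on the first batch, (2.1) follows. ∎

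**Proof of Corollary 2.2.** Choose $\alpha'>\alpha$ with $s(1-\alpha')>1$. Compute $\gamma$ from $m=\lceil n^{1-(\alpha'-\alpha)/2}\rceil$ observations. Its error is $o_P(n^{-(1-\alpha')/2})$. Conditionally on $\gamma$, apply Theorem 2.1 with exponent $\alpha'$ to the other observations, and multiply $\hat\Omega$ by $n/(n-m)$. ∎

**Proof of Theorem 2.3.** Since $E_0L_u=1$, (P1) gives $E_0\phi=0$. Also $|E_0\phi R|\le\|R\|_2$ for every $R\in L^2(P_0)$. Hence
$$E_u\phi=\sum_{1\le l<s}\mu_l[u,\dots,u]+O(|u|^s),$$
where the $\mu_l$ are known and bounded, and $\mu_1=I$.

Take $\psi_0=\phi$, $\psi_l=-\mu_l$ and initial guess $0$. Condition (1) of Theorem 2.1 holds under $P_u$, and $J=-I$. By Cauchy–Schwarz, for unit $v$,
$$E_u|\langle v,\phi\rangle|^p\le\|L_u\|_2\,C_{2p}^p,\qquad|E_u\langle v,\phi\rangle^2-1|\le C_4^2\|L_u-1\|_2\le C|u|.$$
So (2) and (3) hold, and the sandwich matrix is $I+O(r_n)$.

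Theorem 2.1 now gives one procedure that is valid for all $|u|\le r_n$. After decreasing $c$, we have $\hat\Omega\preceq(1-n^{-c})^{-1}I$ with probability $1-O(n^{-c})$. On this event, add centered Gaussian noise whose covariance is the difference of these matrices divided by $n$. ∎

**Proof of Theorem 2.4.** Keep (3.3), and put
$$K=n^{(1-\alpha)/4},\qquad\ell=\min(n^a,K^{1/30}),\qquad\omega=\ell^{-3},\qquad q=K^{-5/4}.$$
We start from $\mathcal G_{(1+1/\ell)n}$. Write $\beta=\beta(u)$, $\dot\beta=\nabla\beta(0)$, $\dot g=\nabla_tg(x,0)$ and $\mathcal I=E_0[A^T\dot g\dot g^TA]$. Then $\|\mathcal I\|\le C$ and $\dot\beta^T\mathcal I\dot\beta=I$.

Call $W\sim N(\Lambda\beta,\Lambda)$ an observation of $\beta$ with *precision* $\Lambda$. The sum of independent such observations is sufficient for them, and their precisions add. By sampling from the conditional law given the sum, an observation can therefore be split into independent parts without knowledge of $\beta$.

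*Step 1: an observation of $\beta$.* We have $\beta=\dot\beta u+r^2\mathcal P$, where $\mathcal P$ is an expression in the vector $u/r$ and the known homogeneous parts of $\beta(\cdot)$. Oracle calls for the known forms are free. Each call for $u/r$ uses precision $(D/r^2)I=n^{1-2a}I$.

Split off these calls and apply Theorem 3.2 with $D\kappa^M\le1/n$. Use the remaining precision $n'I$, where $n'=(1+1/\ell)n-O(n^{1-2a})$, for the linear term. Within $C/n$, we obtain a draw from $N(\beta,S)$ with
$$S=\dot\beta\dot\beta^T/n'+rn^{2a-1}I.$$
Let $\Lambda_0=n(\mathcal I+\ell^{-2}I)$. Then
$$\|\Lambda_0^{1/2}S\Lambda_0^{1/2}\|\le(1+C\ell^{-2})\,n/n'+Cn^{-2a}\le1.$$
After adding noise, we may thus assume that we hold an exact observation of $\beta$ with precision $\Lambda_0$.

*Step 2: one proposal.* We use rejection sampling, with a splitting of the kernel in the manner of Nummelin [20]. Draw $x\sim P_0$ and put $\tau=A(x)\beta$. Call $x$ *good* if

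- the coefficients of $g(x,\cdot)$ are at most $\ell$ in absolute value;
- $\|A(x)\|\le\ell\sqrt{d'}$;
- $|\tau|\le K^{-1/2}$.

By (P3), $x$ is good except with negligible probability. The first two conditions can be checked, and if either fails we reject $x$ and do nothing else.

We wish to draw a bit $b$ with probabilities $p_1(\tau)=\omega g(x,\tau)$ and $p_0(\tau)=1-p_1(\tau)$, and to accept $x$ when $b=1$. Let $\Lambda$ be the current precision, and abort unless $\Lambda\succeq KA^TA$. Split the current observation into $z\sim N(K\tau,KI_k)$ and an independent $W'$ of precision $\Lambda-KA^TA$. This is possible because $W'+A^Tz$ is sufficient for the pair.

Let $t=z/K$, let $\varphi_S$ be the centered normal density with covariance $S$, and let $\Delta$ be the Laplacian. Define
$$\mu_b=\nabla\log p_b(0),\qquad V_b=-\nabla^2\log p_b(0),$$
$$\hat p_b=e^{-\Delta/(2K)}p_b,\qquad m_b(t)=p_b(0)\,\frac{\varphi_{KI-V_b}(Kt-\mu_b)}{\varphi_{KI}(Kt)}.$$
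The polynomials $\hat p_b$ sum to one and satisfy $E\hat p_b(t)=p_b(\tau)$. We have $|\mu_b|\le C\ell$ and $\|V_b\|\le C\ell^2$. For $|t|\le\ell K^{-1/2}$, direct expansion shows that both $\hat p_b(t)/p_b(0)$ and $m_b(t)/p_b(0)$ equal
$$1+\langle\mu_b,t\rangle+\tfrac12t^T(\mu_b\mu_b^T-V_b)t-\frac{|\mu_b|^2-\operatorname{tr}V_b}{2K}+O(\ell^6K^{-3/2}).$$
The error is $o(q)$, so $\hat p_b\ge(1-q)m_b$ in this range. Abort if $t$ lies outside it. Otherwise choose among four outcomes, two for each $b$.

- With probability $(1-q)m_b(t)$, report $b$ and *return*: the new observation is $W'+A^T(z-\mu_b)$. Put $V=V_b$.
- With probability $\hat p_b(t)-(1-q)m_b(t)$, report $b$ and *forfeit*: the new observation is $W'$. Put $V=KI$.

In either case, replace $\Lambda$ by $\Lambda-A^TVA$.

*Step 3: an ideal step.* For good $x$, integrate the same four weights over all $z$, with no restriction on $t$. Completing the square gives
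$$(1-q)\,m_b(z/K)\,\varphi_{KI}(z-K\tau)=\pi_b\,\varphi_{KI-V_b}\big(z-\mu_b-(KI-V_b)\tau\big),\tag{3.5}$$
where
$$\pi_b=(1-q)\,p_b(0)\exp\big(\langle\mu_b,\tau\rangle-\tfrac12\tau^TV_b\tau\big)=(1-q+o(q))\,p_b(\tau).$$
So the returns have masses $\pi_b$, and the forfeits have nonnegative masses $p_b(\tau)-\pi_b$ with total at most $2q$. This defines a probability law, which we call the ideal step. When $x$ is not good, the ideal step rejects it and sets $V=0$.

By (3.5), given a return, $z-\mu_b$ is an exact observation of $\tau$ with precision $KI-V_b$, independent of $W'$. Hence, given any outcome of the ideal step, the new observation is exactly Gaussian with the updated precision. The triples $(x,b,V)$ of successive ideal steps are therefore i.i.d. as long as the precision lasts.

For good $x$, the actual and ideal steps differ in total variation by at most
$$E\Big[1+\sum_b\big(|\hat p_b(t)|+2m_b(t)\big);\ |t|>\ell K^{-1/2}\Big].$$
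By (3.5) and Gaussian tail bounds, this is $O(e^{-c\ell^2})$. We run $N=\lceil(1+\omega)n/\omega\rceil$ steps, and may replace all of them by ideal steps at negligible cost.

*Step 4: the precision lasts.* Since $p_0+p_1=1$, we have $\sum_bp_b(0)V_b=\frac{\omega}{1-\omega}\dot g\dot g^T$. Replacing $p_b(0)$ by $\pi_b$ changes this sum by $O(\ell^3K^{-1/2})$, and forfeits contribute at most $2qK$. As $\|E_0A^TA\|\le C$,
$$E[A^TVA]\preceq\frac{\omega}{1-\omega}\mathcal I+CK^{-1/4}I\preceq\frac nN\Big(\mathcal I+\frac{I}{4\ell^2}\Big).$$
Apply (3.1) to $A^TVA$, with $L=K\ell^2d'$, $v=CKL$ and deviation $n/(4\ell^2)$. The exponent is at least $cK^2\ell^{-9}$ in absolute value. A union bound over the $N$ partial sums shows that, except with negligible probability, the precision always exceeds $nI/(2\ell^2)\succeq LI$. Thus there is always enough to borrow.

*Step 5: the accepted points.* These are i.i.d., with $P_0$-density proportional to $\tilde L=Q(u)1_{\rm good}$. On good points $Q(u)\ge1/2$, and the other points have negligible $P_u$-measure by Cauchy–Schwarz. So (P1) gives
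$$\big\|\sqrt{\tilde L}-\sqrt{L_u}\big\|_2\le Cr_n^s.$$
Normalizing $\tilde L$ at most doubles this distance. The expected number of acceptances is at least $(1+\omega/2)n$, so there are at least $n$ except with negligible probability. The first $n$ accepted points are within $C\sqrt n\,r_n^s=O(n^{-c})$ of $P_u^{\,n}$ in total variation. ∎

**Proof of Theorem 2.5.** We use a bump construction of the kind found in [14]. Write $u=(u_1,u')$ and $\rho=\frac14\sqrt{d/n}$. In the ball of radius $\rho$ in $\mathbb R^{d-1}$, take a maximal $\rho/2$-separated set containing the origin. By comparison of volumes, its nonzero points $v_1,\dots,v_N$ number $N\ge2^{d-1}-1$.

Fix a smooth function $\chi$ with $\chi(0)=1$ that vanishes on $[1/25,\infty)$. For signs $\omega_j$, put
$$h(u')=\rho^s\sum_j\omega_j\,\chi\big(|u'-v_j|^2/\rho^2\big),\qquad P_u=N\big((u_1+h(u'),u'),I_d\big).$$
The bumps have disjoint supports, and the $i$th derivative of $h$ has norm $O(\rho^{s-i})$. So $h$, and with it $u\mapsto L_u$, has bounded Hölder norm of order $s$. Also $|h(u')|\le C|u'|^s$, because $h$ vanishes for $|u'|\le\rho/4$. Thus (P1)–(P3) hold with the polynomial $Q$ of the ordinary normal shift family.

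At $u^j=(-\omega_j\rho^s,v_j)$ we have $|u^j|\le r_n$, and the law of the sample does not depend on the signs. Its likelihood ratio $R_j$ with respect to $P_0^{\,n}$ satisfies $E_0R_j^2\le e^{d/16}$. Averaging over random signs shows that, for some choice of them,
$$E_0\Big(\frac1N\sum_j\omega_jR_j\Big)^2\le\frac{e^{d/16}}N\longrightarrow0.$$
For uniformly chosen $j$, no rule based on the sample then identifies the sign of $u_1^j$ with probability above $1/2+o(1)$. In $\mathcal G_{n/2}$ the sign of the first coordinate succeeds with probability at least $1/2+c$, since $\sqrt n\,\rho^s\ge c$. This bounds the deficiency below. The conclusion of Theorem 2.1 fails as well, since it implies that of Theorem 2.3. ∎

**Proof of Lemma 3.1.** Replacing $H$ by $H1\{|H|\le B\}$ moves its mean by at most $\Pr(|H|>B)^{1/2}$. This accounts for the second term, so assume $|H|\le B$. Put
$$h=(1-\epsilon)^{-1},\qquad K=\epsilon m/B^2.$$
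We may assume $\epsilon K\ge2h$, since otherwise the bound is trivial.

*Step 1: the multipliers.* Brownian motion started at $0$ first meets the line $v\mapsto h-\epsilon v$ at a time with density
$$f_h(v)=h(2\pi v^3)^{-1/2}e^{-(h-\epsilon v)^2/(2v)}.$$
For every positive intercept, $\int f_h=1$ and $\int e^{\epsilon^2v/2}f_h=e^{\epsilon h}$. At our value of $h$, the function $p=(1-\partial_h)f_h$ equals $(h/v)f_h(v)$. It is therefore a probability density, and $V\sim p$ satisfies
$$Ee^{\epsilon^2V/2}=(1-\epsilon)e^{\epsilon h}\le1+\epsilon^2h^2/2.\tag{3.6}$$

Now start the motion at $y<h$, and put $w=(h-\epsilon K-z)/K$. The strong Markov property and the crossing probability of a Brownian bridge give
$$\varphi_K(z-y)=\int_0^Kf_{h-y}(v)\,\varphi_{K-v}(z-h+\epsilon v)\,dv+\varphi_K(z-y)\big(1-e^{-2(h-y)w}\big)1_{w>0}.$$
Apply $1+\partial_y$ at $y=0$ to obtain
$$(1+z/K)\varphi_K(z)=E\big[\varphi_{K-V}(z-h+\epsilon V);\,V<K\big]+R(z).\tag{3.7}$$
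Here $|R(z)|\le(2+|z|/K)\varphi_K(z)1\{z<-\epsilon K/2\}$, so $\int|R|\le3e^{-\epsilon^2K/8}$.

*Step 2: the statistic.* Let $m'=(1-\epsilon)m$ and $x_i=(1-\epsilon)^2H_i/\sqrt{m'}$. Independently draw $N\sim\mathrm{Poisson}(m')$, multipliers $V_i\sim p$ and $G\sim N(0,I)$. Define
$$S=\sum_{i\le N}(h-\epsilon V_i)x_i,\qquad A=\sum_{i\le N}V_ix_ix_i^T,\qquad Y=S+(I-A)^{1/2}G.$$
Set $Y=0$ if $N>m$ or $A\not\preceq I$. Since $\Pr(N>m)\le e^{-\epsilon^2m/2}$, we may analyze $Y$ as if the supply of observations were unlimited.

The $x_i$ then form a Poisson process with an intensity $\nu$ satisfying $\int xx^Td\nu\preceq(1-\epsilon)^4I$ and $K|x|^2\le\epsilon$. Its first moment is $\bar x=(1-\epsilon)^{5/2}\sqrt m\,EH$. It suffices to compare $Y$ with $N(\bar x,I)$.

Call a configuration *good* if all $V_i<K$ and $A\preceq(1-\epsilon)I$. With $\lambda=\epsilon K/2$, convexity and (3.6) give $E_Ve^{\lambda Vxx^T}\preceq I+\lambda h^2xx^T$. The Golden–Thompson inequality, used as in Ahlswede and Winter [2], yields
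$$E\operatorname{tr}e^{\lambda A}\le d\,E_N\big\|Ee^{\lambda Vxx^T}\big\|^N\le d\,e^{\lambda(1-\epsilon)^2}.$$
By Markov's inequality, the probability of a bad configuration is at most $de^{-\epsilon^2K/4}+2me^{-\epsilon^2K/2}$.

*Step 3: interpolation.* Fix a Borel function $0\le g\le1$, and put $U(y,\Gamma)=Eg(y+\Gamma^{1/2}G)$. For $0\le t\le1$, let $E_t$ denote expectation for the process with intensity $t\nu$, and set
$$F(t)=E_t\big[U(S+(1-t)\bar x,\ I-A);\ \text{good}\big].$$
Differentiating the Poisson series in $t$ amounts to adding one point, and adding a point cannot make a bad configuration good. Writing $y=S+(1-t)\bar x$ and $\Gamma=I-A$, we get
$$F'(t)\le E_t\,1_{\rm good}\int\Big\{E_V\big[U(y+(h-\epsilon V)x,\Gamma-Vxx^T);V<K\big]-U(y,\Gamma)-\langle x,\nabla_yU(y,\Gamma)\rangle\Big\}\,d\nu(x).$$
On good configurations, $\Gamma\succeq\epsilon I\succeq Kxx^T$. Integrating (3.7) against $U(y+zx,\Gamma-Kxx^T)$ shows that the quantity in braces is at most $\int|R|$. Hence
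$$Eg(Y)\le F(1)+\Pr(\text{bad})\le Eg(\bar x+G)+m\int|R|+\Pr(\text{bad}).$$
Taking the supremum over $g$ proves the lemma. ∎

**Proof of Theorem 3.2.** We may assume that $\kappa$ is below any fixed constant, since otherwise (3.2) is trivial.

*Step 1: operations on expressions.* A monomial is multilinear in its variable leaves, with bounded norm, and the length of a standard vector has bounded moments. So an expression and the operator norm of its Jacobian are bounded on each fixed ball, uniformly in $D$ and $\kappa$. The following operations produce expressions or scalar expressions.

- *Averaging and substitution.* In a substitution, expand by multilinearity and give each leaf its own copy of the averaged variables. In particular, $U(w+\kappa^jS)=U(w)+\kappa^j\cdot(\text{expression})$ for expressions $U$ and $S$.
- *Differentiation in the direction of an expression.* Replace one leaf at a time.
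- *The gradient of a scalar expression.* For each form $T$,
$$\langle T[\dots,a,\dots,\cdot\,],b\rangle=\langle a,T[\dots,\cdot\,,\dots,b]\rangle.$$
Repeating this identity isolates any chosen leaf on one side of the inner product, with a monomial on the other.
- *Normalized divergence.* We have $D^{-1}\operatorname{div}U=E\langle\eta,(\nabla U)\eta\rangle$ for a standard vector $\eta$.

We also need unbiased estimates. Let $e(\xi)$ be an expression whose only free variable $\xi$ is known. Draw its averaged variables, and evaluate each monomial from the leaves to the root with a fresh oracle call at every contraction. The result $\hat e$ is an expression in $\xi$, the drawn vectors and the oracle noises. Each term of its expansion that contains an oracle noise is linear in that noise. Hence $E[\hat e\mid\xi]=e(\xi)$.

*Step 2: maps that nearly preserve Gaussian measure.* Let $W$ be a tuple of $b$ independent standard vectors. It lies in the ball $\mathcal B$ of radius $\sqrt b+2$ except with probability at most $e^{-D}$. For a smooth map $F$ with $\|\nabla F-I\|\le1/2$ on $\mathcal B$, put
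$$\Lambda_F(w)=\tfrac12\big(|F(w)|^2-|w|^2\big)-D^{-1}\log\det\nabla F(w).$$
Such a map is injective on $\mathcal B$. For every Borel set $A$, a change of variables gives
$$\Pr(W\in A)\ge E\big[e^{-D\Lambda_F(W)};\ W\in\mathcal B,\ F(W)\in A\big].$$
Therefore
$$\mathrm{TV}\big(\mathcal L(F(W)),\mathcal L(W)\big)\le e^{-D}+D\sup_{\mathcal B}|\Lambda_F|.\tag{3.8}$$

Now let $V$ be a vector field whose $b$ components are expressions, and suppose that
$$\langle w,V\rangle-D^{-1}\operatorname{div}V=0.\tag{3.9}$$
Define $V_0=w$, $V_{i+1}=(\nabla V_i)V$ and $F_t=\sum_{i\le M}t^iV_i/i!$. This is the Taylor polynomial in $t$ of the local flow of $V$, and each $V_i$ has expressions as components.

By Liouville's formula and (3.9), the functional $\Lambda$ vanishes identically for the flow. Hence, for each $w$, the function $\Lambda_{F_t}(w)$ and its first $M-1$ derivatives in $t$ vanish at $t=0$.

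For small $t$, the $M$th derivative is bounded on $\mathcal B$, uniformly in $D$. Indeed, $\partial_t^M\log\det\nabla F_t$ is a sum of a bounded number of traces of $bD\times bD$ matrices of bounded norm. Taylor's theorem and (3.8) give
$$\mathrm{TV}\big(\mathcal L(F_t(W)),\mathcal L(W)\big)\le e^{-D}+CDt^M.\tag{3.10}$$

*Step 3: induction.* The procedure first draws a standard vector $\xi$. Let $\zeta$ collect all other standard vectors drawn so far by the procedure or the oracle, and write $W=(\xi,\zeta)$. For $j=1,\dots,M$, we construct a computable output $Z_j(W)$, an expression $E_j$, and a map $\Phi_j(w)=w+\kappa\cdot(\text{expressions})$ such that
$$Z_j(\Phi_j(w))=\xi+\kappa\mathcal P+\kappa^jE_j(w),\tag{3.11}$$
and such that the laws of $\Phi_j(W)$ and $W$ are within $C(D\kappa^M+e^{-D})$. The map $\Phi_j$ depends on the unknown forms, but it is used only in the analysis.

Start with $Z_1=\xi$, $\Phi_1=\mathrm{id}$ and $E_1=-\mathcal P$. Given stage $j$, let $e(\xi)$ be the average of $E_j$ over $\zeta$. Compute $\hat e$ as in Step 1, and set
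$$Z_{j+1}=Z_j-\kappa^j\hat e.$$
Append the new standard vectors to $\zeta$, and let $\Phi_j$ act on them as the identity. The expression $U=E_j-\hat e$ has mean zero over $\zeta$ for every $\xi$, and
$$Z_{j+1}(\Phi_j(w))=\xi+\kappa\mathcal P+\kappa^jU(w)+\kappa^{j+1}\cdot(\text{expression}).\tag{3.12}$$

We now absorb $U$. The scalar expression
$$\sigma=\langle\xi,U\rangle-D^{-1}\operatorname{div}_\xi U$$
also has mean zero over $\zeta$. Consider the Ornstein–Uhlenbeck operator $\mathcal N=\langle\zeta,\nabla_\zeta\rangle-D^{-1}\Delta_\zeta$. On centered polynomials in $\zeta$ of degree at most $k$, it is diagonalizable with eigenvalues in $\{1,\dots,k\}$. Take $k$ to be the formal degree of $\sigma$, and let $\pi$ be a polynomial with $\pi(i)=1/i$ for $1\le i\le k$. By Step 1, $\pi(\mathcal N)\sigma$ is a scalar expression, and $\mathcal N\pi(\mathcal N)\sigma=\sigma$. Consequently the field
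$$V=\big(-U,\ \nabla_\zeta\,\pi(\mathcal N)\sigma\big)$$
satisfies (3.9).

Put $\Phi_{j+1}=\Phi_j\circ F_{\kappa^j}$. By (3.10) and the triangle inequality, this map nearly preserves the law of $W$ as required. The first component of $F_{\kappa^j}$ is $\xi-\kappa^jU+\kappa^{2j}\cdot(\text{expression})$. Substituting into (3.12) cancels $\kappa^jU$. Since $2j\ge j+1$, we obtain (3.11) for $j+1$.

Finally, take $Z=Z_M$. By (3.11), its law is within $C(D\kappa^M+e^{-D})$ of that of $\kappa\mathcal P+\xi+\kappa^ME_M(W)$. Apply (3.8) to the map $(\xi,\zeta)\mapsto(\xi+\kappa^ME_M,\zeta)$, for which $|\Lambda_F|\le C\kappa^M$. This proves (3.2).

Every query is one of a fixed finite list of expressions in $W$. The queries are therefore bounded when $W\in\mathcal B$. ∎
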